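# A Short Proof of Stability and Robustness for Weak Orthogonal Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart, extending a theorem of Zhang, showed that Weak Orthogonal Matching Pursuits achieve stable and robust $s$-sparse recovery in $O(s)$ iterations under a restricted isometry condition. We give a short proof of his theorem. It rests on one sum of squares, whose minimum starts below $4s$ and drops by a fixed amount at each iteration. The argument needs a weaker restricted isometry condition than the original one and bounds the residual with constant one. It covers the Pure Orthogonal Matching Pursuit as well.

## 1 Introduction and Main Results

In Compressive Sensing, a vector $\mathbf x\in\mathbb C^N$ that is close to being $s$-sparse is to be approximated from inaccurate measurements $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$. Guarantees are commonly expressed through the restricted isometry constants of $A$. The constant $\delta_k$ is the least $\delta\ge0$ for which
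$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\qquad\text{for all $k$-sparse }\mathbf z\in\mathbb C^N .$$

Zhang [10] proved that Orthogonal Matching Pursuit succeeds in $30s$ iterations when $\delta_{31s}\le1/3$, and Foucart [5] extended the result to Weak Orthogonal Matching Pursuits. Both proofs sort the missing entries of $\mathbf x$ into dyadic groups, locate a scale at which the tail drops, and restart the algorithm inside an induction on the number of missing entries. The same scheme is followed in [6], and also by Wang and Shim [8], who reach $\lceil2.8s\rceil$ iterations for exact data and very small restricted isometry constants. The simplest earlier proof that we know of is due to Cohen, Dahmen, and DeVore [3]. It avoids the restart, but it still selects scales, counts missing indices, and distinguishes cases. For a weakness parameter $\rho$, it also takes $26\lceil4/\rho^2\rceil s$ iterations, against $2\lceil3/\rho^2\rceil s$ in [5]. The present note obtains the latter count by minimizing a quadratic polynomial in one real variable.

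Throughout, $s\ge1$ is an integer and the columns $\mathbf a_1,\dots,\mathbf a_N$ of $A$ have unit $\ell_2$-norm. The algorithms under study have the following form.

> **Generic Orthogonal Matching Pursuit**
>
> *Initialization:* $S^0=\emptyset$ and $\mathbf x^0=0$.
>
> *Iteration:* for $n=0,1,\dots$, select an index $j^{n+1}$ and set
> $$S^{n+1}=S^n\cup\{j^{n+1}\},\qquad \mathbf x^{n+1}\in\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2:\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}.$$

Write $\mathbf r^n:=\mathbf y-A\mathbf x^n$ for the residual and $g_n:=\|A^*\mathbf r^n\|_\infty$ for its largest correlation with a column. A Weak Orthogonal Matching Pursuit with parameter $0<\rho\le1$ selects any index satisfying
$$|(A^*\mathbf r^n)_{j^{n+1}}|\ge\rho\,g_n.\tag{1}$$
The Pure Orthogonal Matching Pursuit of [5] selects an index $j\notin S^n$ that maximizes
$$\frac{|(A^*\mathbf r^n)_j|}{\operatorname{dist}(\mathbf a_j,\operatorname{span}\{\mathbf a_i,\ i\in S^n\})},\tag{2}$$
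with the convention that the iterates stay constant if no index remains.

In the main result, $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes on the complement $\overline S$, and $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the set of $s$-sparse vectors.

**Theorem 1.** *Let $A\in\mathbb C^{m\times N}$ have $\ell_2$-normalized columns, let $0<\rho\le1$, and put $r:=\lceil3/\rho^2\rceil$. Given $\mathbf x\in\mathbb C^N$ and $\mathbf e\in\mathbb C^m$, run a Weak Orthogonal Matching Pursuit with parameter $\rho$ on $\mathbf y=A\mathbf x+\mathbf e$. If $\delta_{(1+2r)s}\le1/3$, then, for every index set $S$ of cardinality $s$,*
$$\|\mathbf y-A\mathbf x^{2rs}\|_2\le\|A\mathbf x_{\overline S}+\mathbf e\|_2.\tag{3}$$
*If $\delta_{(2+4r)s}\le1/3$, then, for every $1\le p\le2$,*
$$\|\mathbf x-\mathbf x^{4rs}\|_p\le\frac{C}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s^{1/p-1/2}\|\mathbf e\|_2,\tag{4}$$
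*where $C=1+4\sqrt{1+2r}$ and $D=2\sqrt{3+6r}$.*

This contains [5, Theorem 3]. That theorem has the same iteration counts, assumes the stronger conditions $\delta_{(1+3r)s}\le1/6$ and $\delta_{(2+6r)s}\le1/6$, and allows a constant factor on the right of (3).

The same argument treats the pure algorithm, for which [5] assumes $\delta_{10s}\le1/6$ and $\delta_{20s}\le1/6$.

**Theorem 2.** *For the Pure Orthogonal Matching Pursuit, estimate (3) holds with $r=3$ if $\delta_{7s}\le1/3$, and estimate (4) holds with $r=3$ if $\delta_{14s}\le1/3$.*

The two theorems are proved in Sections 2 and 3, without appeal to any result from the references.

## 2 Sparse Recovery via a Quadratic Potential

We compare the iterates of a Weak Orthogonal Matching Pursuit with a fixed $s$-sparse vector $\mathbf u\in\mathbb C^N$, using
$$E_n:=\|\mathbf y-A\mathbf x^n\|_2^2-\|\mathbf y-A\mathbf u\|_2^2,\qquad T^n:=\operatorname{supp}(\mathbf u)\setminus S^n .$$
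The sets $T^n$ are nested, $T^{n+1}\subseteq T^n$. Only the lower restricted isometry inequality is needed to control $E_n$, so we assume that $\gamma>0$ and an integer $\bar n\ge1$ satisfy
$$\|A\mathbf z\|_2^2\ge\gamma\|\mathbf z\|_2^2\qquad\text{for all $(s+\bar n)$-sparse }\mathbf z\in\mathbb C^N.\tag{5}$$

We start with two standard one-step estimates. They underlie the analysis of Shalev-Shwartz, Srebro, and Zhang [7], as well as [10, Lemma A.3] and [5, Lemma 4].

**Lemma 3.** *Under (5), for every $0\le n<\bar n$,*
$$E_{n+1}\le E_n-\rho^2g_n^2,\tag{6}$$
$$E_n+\gamma\|\mathbf u_{T^n}\|_2^2\le2g_n\|\mathbf u_{T^n}\|_1.\tag{7}$$

*Proof.* Let $j:=j^{n+1}$ and $c:=(A^*\mathbf r^n)_j$. Adding $c$ to the $j$th entry of $\mathbf x^n$ gives a vector supported on $S^{n+1}$, so
$$\|\mathbf r^{n+1}\|_2^2\le\|\mathbf r^n-c\,\mathbf a_j\|_2^2=\|\mathbf r^n\|_2^2-|c|^2 .$$
By (1), this gives (6).

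Since $\mathbf x^n$ is a least-squares solution on $S^n$, the vector $A^*\mathbf r^n$ vanishes on $S^n$. Outside $S^n$, the vector $\mathbf u-\mathbf x^n$ coincides with $\mathbf u_{T^n}$. Expanding the squared norm of $\mathbf y-A\mathbf u=\mathbf r^n-A(\mathbf u-\mathbf x^n)$ therefore yields
$$E_n+\|A(\mathbf u-\mathbf x^n)\|_2^2=2\,\Re\langle A^*\mathbf r^n,\mathbf u-\mathbf x^n\rangle\le2g_n\|\mathbf u_{T^n}\|_1 .$$
By (5), we have $\|A(\mathbf u-\mathbf x^n)\|_2^2\ge\gamma\|\mathbf u-\mathbf x^n\|_2^2\ge\gamma\|\mathbf u_{T^n}\|_2^2$, and (7) follows. $\square$

The earlier proofs weaken these estimates to a geometric decay of $E_n$, which then has to be applied at several scales. We use them as they stand.

**Proposition 4.** *If (5) holds with $\bar n\ge4s/(\gamma\rho^2)$, then, for every $\mathbf y\in\mathbb C^m$ and every $s$-sparse $\mathbf u\in\mathbb C^N$,*
$$\|\mathbf y-A\mathbf x^{\bar n}\|_2\le\|\mathbf y-A\mathbf u\|_2 .$$

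*Proof.* Suppose that $E_{\bar n}>0$. By (6), $E_n>0$ for all $0\le n\le\bar n$. For these $n$, the quadratic polynomial
$$Q_n(t):=\gamma E_n\,t^2+\sum_{i\in T^n}\big(\gamma|u_i|\,t-2\big)^2,\qquad t\in\mathbb R,$$
is nonnegative, and its unique minimizer is
$$t_n=\frac{2\|\mathbf u_{T^n}\|_1}{E_n+\gamma\|\mathbf u_{T^n}\|_2^2}.$$
For $n<\bar n$, inequality (7) says precisely that $g_nt_n\ge1$. Hence (6) and $T^{n+1}\subseteq T^n$ give
$$\min Q_{n+1}\le Q_{n+1}(t_n)\le Q_n(t_n)-\gamma\rho^2g_n^2t_n^2\le\min Q_n-\gamma\rho^2 .$$
Since $t_0\ne0$, we also have $\min Q_0<Q_0(0)\le4s$. It follows that
$$0\le\min Q_{\bar n}<4s-\bar n\gamma\rho^2\le0,$$
a contradiction. $\square$

Estimate (3) is a special case of Proposition 4. The passage to (4), which is omitted in [5], relies on the usual splitting into blocks found in Candès, Romberg, and Tao [2]. See also Xu [9] for estimates of this kind for Orthogonal Matching Pursuit.

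*Proof of Theorem 1.* For (3), apply Proposition 4 with $\mathbf u=\mathbf x_S$, $\gamma=2/3$, and $\bar n=2rs\ge6s/\rho^2=4s/(\gamma\rho^2)$.

For (4), write $\sigma:=\sigma_s(\mathbf x)_1$. Order the indices by nonincreasing $|x_i|$ and cut the list into consecutive blocks $B_0,B_1,\dots$ of size $s$, the last nonempty block being possibly shorter. For $k\ge1$, every entry of $\mathbf x_{B_k}$ has modulus at most $\|\mathbf x_{B_{k-1}}\|_1/s$. Thus, for $1\le q\le2$,
$$\sum_{k\ge2}\|\mathbf x_{B_k}\|_q\le s^{1/q-1}\sum_{k\ge1}\|\mathbf x_{B_k}\|_1=s^{1/q-1}\sigma .$$
Put $\mathbf u:=\mathbf x_{B_0\cup B_1}$. Taking $q=p$, and then $q=2$ together with $\delta_s\le1/3$, we obtain
$$\|\mathbf x-\mathbf u\|_p\le s^{1/p-1}\sigma,\qquad \|\mathbf y-A\mathbf u\|_2\le\sum_{k\ge2}\|A\mathbf x_{B_k}\|_2+\|\mathbf e\|_2\le\sqrt{\frac4{3s}}\,\sigma+\|\mathbf e\|_2.\tag{8}$$

Proposition 4, applied with $2s$ in place of $s$, $\gamma=2/3$, and $\bar n=4rs$, gives $\|\mathbf y-A\mathbf x^{4rs}\|_2\le\|\mathbf y-A\mathbf u\|_2$. The $(2+4r)s$-sparse vector $\mathbf v:=\mathbf u-\mathbf x^{4rs}$ therefore satisfies $\|A\mathbf v\|_2\le2\|\mathbf y-A\mathbf u\|_2$. Hölder's inequality and the bound $\|\mathbf v\|_2\le\sqrt{3/2}\,\|A\mathbf v\|_2$ now yield
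$$\|\mathbf v\|_p\le\big((2+4r)s\big)^{1/p-1/2}\|\mathbf v\|_2\le\sqrt{6(2+4r)}\;s^{1/p-1/2}\,\|\mathbf y-A\mathbf u\|_2.\tag{9}$$
Inserting (8) and (9) into $\|\mathbf x-\mathbf x^{4rs}\|_p\le\|\mathbf x-\mathbf u\|_p+\|\mathbf v\|_p$ proves (4) with the stated constants. $\square$

**Remark.** The potential in Proposition 4 has the closed form
$$\min Q_n=4\operatorname{card}(T^n)-\frac{4\gamma\|\mathbf u_{T^n}\|_1^2}{E_n+\gamma\|\mathbf u_{T^n}\|_2^2}.$$
As long as $T^n$ stays fixed, following this quantity amounts to following the reciprocal of an error, a classical device in greedy approximation used by DeVore and Temlyakov [4]. The additional ingredient here is the representation as a minimum of a sum of squares, which shows that the potential cannot increase when $T^n$ loses an index.

**Remark.** For normalized columns and $\rho=1$, [10, Theorem 2.1] asks for $(4s/\gamma)\ln(20\Gamma/\gamma)$ iterations, where $\Gamma$ is the maximum of $\|A\mathbf z\|_2^2$ over $s$-sparse unit vectors. Zhang conjectured in [10, Section III] that the logarithmic factor is necessary. Proposition 4 shows that it can be dropped in this setting. Axiotis and Sviridenko [1] had obtained a logarithm-free sparsity bound, linear in the restricted condition number, for a different algorithm based on regularized hard thresholding.

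## 3 Pure OMP via the Same Potential

The selection rule (1) entered Section 2 only through (6). It therefore suffices to check that the pure rule gives (6) with $\rho=1$.

*Proof of Theorem 2.* Let $n<6s$ in the case of (3), and $n<12s$ in the case of (4). If $S^n$ contains every index, then $g_n=0$ and (6) is trivial. Otherwise, for $j\notin S^n$, let $\mathbf b_j$ be the component of $\mathbf a_j$ orthogonal to $\operatorname{span}\{\mathbf a_i,\ i\in S^n\}$. Since $\delta_{n+1}<1$, we have $0<\|\mathbf b_j\|_2\le1$.

Appending $j$ to $S^n$ subtracts from $\mathbf r^n$ its orthogonal projection onto $\mathbf b_j$. The squared norm of the residual thus decreases by
$$\frac{|\langle\mathbf r^n,\mathbf b_j\rangle|^2}{\|\mathbf b_j\|_2^2}=\frac{|(A^*\mathbf r^n)_j|^2}{\|\mathbf b_j\|_2^2}\ge|(A^*\mathbf r^n)_j|^2 .$$
The middle term is the square of (2), which $j^{n+1}$ maximizes over $j\notin S^n$. As $A^*\mathbf r^n$ vanishes on $S^n$, the decrease achieved by $j^{n+1}$ is at least $g_n^2$. This is (6) with $\rho=1$, so the proofs of Proposition 4 and Theorem 1 apply with $r=3$. $\square$

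## References

[1] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, arXiv:2006.14571, 2020.

[2] E. J. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Communications on Pure and Applied Mathematics 59, 1207–1223, 2006.

[3] A. Cohen, W. Dahmen, and R. DeVore, *Orthogonal Matching Pursuit under the Restricted Isometry Property*, arXiv:1506.04779, 2015.

[4] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Advances in Computational Mathematics 5, 173–187, 1996.

[5] S. Foucart, *Stability and robustness of Weak Orthogonal Matching Pursuits*, in Recent Advances in Harmonic Analysis and Applications, Springer, 2013.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM Journal on Optimization 20, 2807–2832, 2010.

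[8] J. Wang and B. Shim, *Exact recovery of sparse signals using Orthogonal Matching Pursuit: how many iterations do we need?*, arXiv:1211.4293.

[9] Z. Xu, *A remark about orthogonal matching pursuit algorithm*, arXiv:1005.3093, 2010.

[10] T. Zhang, *Sparse recovery with Orthogonal Matching Pursuit under RIP*, IEEE Transactions on Information Theory 57(9), 6215–6221, 2011.
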